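# Directed Cognition in Deep Decision Trees: A Logit Limit and the Cost of Myopia

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabaix and Laibson (2005) fit their directed cognition algorithm to choices in decision trees by appending a logit error. This paper shows that the algorithm produces a logit by itself. We study a fixed number of infinite, non-recombining random trees and let the cost $q$ of a cognitive operation go to zero. Branch probabilities are non-lattice, starting payoffs have a bounded continuous density, and the other payoffs have six moments. Conditional on the true values of the trees, the choice is logit to first order, with an explicit precision proportional to $\sqrt{\log(1/q)}$. In close calls, the choice and the number of cycles converge jointly to those of a drift-diffusion model with constant boundaries. The algorithm's expected loss is asymptotic to an explicit multiple of $1/\log(1/q)$. The loss under rational cognition is asymptotic to a multiple of $q^{2/3}$, which we identify with the value of Chernoff's sequential testing problem.

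JEL classification: C25, D83, D91.

Keywords: directed cognition, decision trees, logit, drift-diffusion model, myopia, sequential analysis.

# 1 Introduction

Most options can never be evaluated completely. A firm that compares a few projects can trace the likeliest scenario for each, then the likeliest departure from that scenario, and so on without end. The point at which it stops determines which mistakes it makes.

Gabaix and Laibson (2005) model this process with their directed cognition algorithm. The agent extends one path of a probabilistic tree at a time, picks the extension with the highest myopic option value, and stops when none is worth its cost. Their analysis of trees leaves two things outside the theory. Choice probabilities come from a logit formula whose precision is a free parameter. And the rational benchmark with costly thinking is set aside as intractable.

This paper asks what choice probabilities the algorithm generates when no error term is added. An observer who knows the true values of the options, but not where the payoffs sit in the trees, sees the agent's choice as random. We compute its law for small thinking costs in infinite, non-recombining random trees, under the assumptions of section 2.1.

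We obtain three results. *First*, the law is logit to first order, and its precision is a function of the cost of thinking and the distribution of the trees. *Second*, close calls are resolved as in a drift-diffusion model with constant boundaries, although the agent never observes anything with noise. *Third*, we find the exact first-order loss of both directed and rational cognition. The former vanishes like $1/\log(1/q)$ and the latter like $q^{2/3}$. Even a suitably chosen column cutoff eventually does better than directed cognition.

Our analysis is related to other foundations for logit choice. Matějka and McKay (2015) derive a logit from an entropy cost of information. The logistic error probability of a diffusion between constant boundaries goes back to Wald (1947), and underlies the model of Ratcliff (1978). Fudenberg, Strack and Strzalecki (2018), building on Chernoff (1961), show that a rational agent with a normal prior does not use constant boundaries. These papers take an information cost or a noisy signal as primitive. Here the signal is derived from the tree, and the constant boundaries from myopia.

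Directed cognition is also close to the knowledge gradient rule (Frazier, Powell and Dayanik 2008). It is well known that such rules stop too early, and looking several steps ahead is a standard remedy (Tolpin and Shimony 2009, Frazier and Powell 2010, Hay *et al.* 2012). We show that unlimited look-ahead along a single path is not enough in a tree, and we give the exact rate. For independent normal samples, Ryzhov (2016) finds that the knowledge gradient allocates effort in inverse proportion to value gaps. Our Proposition 3 is the analogue for trees.

Finally, our counting lemma is an instance of the renewal theory of branching processes (Nerman 1981). Work on costly search in random trees, such as Karp and Pearl (1983) and Pemantle (2009), seeks a good path, whereas our agent estimates an average over all paths. To our knowledge, neither the choice law nor the two losses have been derived before for this problem.

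Section 2 sets out the models. Section 3 states and compares their predictions. Section 4 concludes. The longer proofs are in Appendix A.

# 2 Models of decision making

## 2.1 Decision trees

The agent must choose one of $B\ge2$ rows. Row $i$ has a starting box with payoff $u_i$, which is the root of an infinite tree. Each box $n$ has a payoff $u_n$ and branch probabilities $p_1\ge\dots\ge p_r\ge0$ that sum to one. Each branch of positive probability leads to a new box. The *weight* $\omega_n$ of a box is the probability of reaching it from its root. The true value of row $i$ is
$$X_i=\sum_{n\text{ in row }i}\omega_nu_n .$$

All payoffs and probability vectors are independent. We assume the following throughout.

- **A1.** Starting payoffs are identically distributed and integrable, with a bounded continuous density $g$.
- **A2.** The other payoffs are identically distributed, with mean zero, variance $\sigma_u^2>0$ and a finite sixth moment. They may be discrete.
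- **A3.** The probability vectors are identically distributed and non-lattice: there is no $c>0$ such that, almost surely, $\log p_j\in c\mathbb Z$ for every $p_j>0$.

Define
$$m=E\sum_jp_j^2,\qquad \rho=Ep_1^2,\qquad H=E\sum_jp_j\log\frac1{p_j},\qquad \mu=\frac{H}{1-Ep_1}.$$
By A3, $m$, $\rho$ and $Ep_1$ are less than one. Hence $Y_i=X_i-u_i$ converges in mean square, and $X_i$ has the bounded continuous density $f(x)=Eg(x-Y_i)$. Let $\Delta$ be the difference between the two largest true values. Its density at zero is
$$\lambda=B(B-1)\int f(x)^2\,P(X_1<x)^{B-2}\,dx>0 .$$

The agent initially sees only the starting payoffs. *Expanding* a box that she has seen costs $q$. It reveals the box's branch probabilities and the payoffs of its successors. The boxes that are seen but not expanded form the *frontier*. Her estimate $a_i$ is the sum of $\omega_nu_n$ over the boxes seen in row $i$. We write $d_i=|a_i-\max_{j\ne i}a_j|$, and $\varepsilon_i$ for the largest weight on the frontier of row $i$.

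When she stops, she chooses a row $I$ with the highest estimate. Her *loss* is
$$\mathcal L=E\big[\max_iX_i-X_I\big]+E[\text{thinking costs}].$$

## 2.2 Rational cognition

A rational agent expands boxes in any adaptive order and stops when she likes. Let $\mathcal L^*(q)$ be the infimum of the loss over all such policies.

## 2.3 Directed cognition

A *path extension* of depth $h\ge1$ expands a frontier box $n$ and then $h-1$ further boxes, always following the first (most probable) branch. It changes the estimate by an amount with standard deviation $\omega_n\sigma(h)$, where
$$\sigma(h)^2=\bar\sigma^2(1-\rho^h),\qquad \bar\sigma^2=\frac{m\sigma_u^2}{1-\rho}.$$
Whatever the true distribution of this change, the agent values it with the Gaussian formula
$$w(d,s)=s\,\phi(d/s)-|d|\,\Phi(-|d|/s).$$
The best extension in row $i$ therefore starts at a heaviest frontier box. Its net gain is $\Gamma(d_i,\varepsilon_i)$, where
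$$\Gamma(d,\varepsilon)=\max_{h\ge1}\ \big\{w(d,\varepsilon\sigma(h))-qh\big\}.$$

In each *cycle* the agent computes $G=\max_i\Gamma(d_i,\varepsilon_i)$. If $G\le qF^*$ she stops. Otherwise she pays the fixed cost $qF^*$ and executes the best extension. Here $F^*\ge0$ is a constant, and ties are broken by a fixed ordering of boxes and depths. Let $N$ be the number of cycles executed and $\mathcal L^{DC}(q)$ the loss.

This is the algorithm in Appendix B of Gabaix and Laibson (2005), with two changes of timing. Their agent expands the starting boxes for free, and she applies the stopping test after the extension. The environment differs more substantially. Their experimental trees are finite and their paths can merge. Our trees are those in which their formula for $\sigma(h)$ is exact at every box and every depth.

# 3 Comparing directed cognition to rational cognition

All limits are taken as $q\to0$, with $B$, $F^*$ and the distributions fixed and A1–A3 in force. Put
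$$L=\sqrt{2\log(\bar\sigma/q)},\qquad \beta=\frac{\mu L}{\bar\sigma}=\frac{H}{1-Ep_1}\cdot\frac{\sqrt{2\log(\bar\sigma/q)}}{\bar\sigma}. \tag{1}$$

## 3.1 Choices and decision times

**Proposition 1** *Under directed cognition,*
$$E\sum_{i=1}^B\left|P(I=i\mid X)-\frac{e^{\beta X_i}}{\sum_je^{\beta X_j}}\right|=o(1/\beta),$$
*while the probability of choosing a suboptimal row is asymptotic to $\lambda\log2/\beta$.*

The approximation error is thus negligible compared with the frequency of mistakes. The precision is pinned down, since a logit with precision $c\beta$, $c\neq1$, would give the wrong frequency. Near-ties among three rows are too rare to matter at this order, and we make no claim conditional on them.

Let $W$ be a standard Brownian motion. Let $\Psi_z$ be the distribution function of the time at which $zt/2+W_t$ leaves $(-1,1)$.

**Proposition 2** *Under directed cognition, for every $K_0<\infty$ and $t\in(0,\infty]$,*
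$$E\left[\ \left|P\big(I\text{ is the best row},\ N\le tL^2\mid X\big)-\frac{\Psi_{\beta\Delta}(t)}{1+e^{-\beta\Delta}}\right|\ \ \middle|\ \ \beta\Delta\le K_0\right]\to0 .$$
*The same holds for the second-best row, with $1+e^{\beta\Delta}$ in the denominator.*

Given the true values, slow and fast decisions are therefore equally accurate in the limit. Close calls take on the order of $L^2$ cycles. Typical problems take far fewer.

**Proposition 3** *Let $N^i$ be the number of cycles that directed cognition spends on row $i$, and let $\Delta_i=|X_i-\max_{j\ne i}X_j|$. Then $N^i/L\to\bar\sigma/(\mu\Delta_i)$ in probability.*

Gabaix and Laibson remark on how few paths their algorithm examines. Proposition 3 shows that this frugality barely depends on the cost of thinking.

## 3.2 Why a logit appears

The following argument is heuristic. When $q$ is small, each extension runs very deep. Because probabilities sum to one, the $k$th extension in a row starts at a box of weight about $1/(\mu k)$. The next piece of news thus has *standard deviation* of order $1/k$. Summing squares, all the remaining news has *variance* of order $1/k$.

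The myopic agent stops when the gap exceeds about $L$ standard deviations of the next piece of news. She therefore stops when the gap, divided by its posterior variance, reaches a constant. That ratio behaves like the accumulated evidence in a sequential test. So she is running Wald's test, whose error probability is logistic in the true difference.

## 3.3 Losses

**Proposition 4** *The loss of directed cognition satisfies*
$$\mathcal L^{DC}(q)\sim\frac{\pi^2\lambda}{12\beta^2}\sim\frac{\pi^2\lambda\,\bar\sigma^2}{24\,\mu^2\log(1/q)} .$$
*Thinking costs make up a vanishing share of it.*

To describe rational cognition we need Chernoff's (1961) problem. The difference between two options is believed to be $N(y,v)$, and each unit of additional precision costs one. The minimal loss is
$$\mathcal R(y,v)=\inf_{\tau<v}E\left[w\big(y+W_\tau,\sqrt{v-\tau}\big)+\frac1{v-\tau}-\frac1v\right], \tag{2}$$
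where $\tau$ ranges over stopping times.

**Proposition 5** *The limit $\kappa=\lim_{v\to\infty}\int_0^\infty\mathcal R(y,v)\,dy$ exists in $(0,\infty)$, and*
$$\mathcal L^*(q)\sim\kappa\lambda\left(\frac{4m\sigma_u^2}{H^2}\,q\right)^{2/3}.$$

For a rational agent, expanding a box is asymptotically worth as much as one independent normal signal of the row's value with noise variance $m\sigma_u^2/H^2$. To first order, her many state variables reduce to two: the gap between the leading rows and the time elapsed.

## 3.4 Other decision algorithms

The column cutoff rule expands every box in the first $Q$ columns and then chooses. We charge it $q$ per expansion.

**Proposition 6** *For a suitable $Q=Q(q)$, the column cutoff rule has loss $O(q^\alpha)$, where $\alpha=\log(1/m)/\log(r/m)>0$. In particular, it beats directed cognition for all small $q$.*

**Proof.** Its cost is at most $qBr^Q$. Its estimation errors have variance $O(m^Q)$, so its expected regret is $O(m^Q)$ by Lemma 1(c) below. Take $Q=\lceil\log(1/q)/\log(r/m)\rceil$. ■

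# 4 Conclusion

In deep non-recombining trees with small thinking costs, directed cognition implies logit choice and drift-diffusion timing. The same calculation shows that it approaches costless cognition only logarithmically, while a rational agent does so at rate $q^{2/3}$.

Three limitations deserve emphasis. First, $L$ grows very slowly, and we do not claim that our formulas are accurate at experimentally estimated costs. Second, our logit describes variation across trees with the same true values. It does not explain disagreement among subjects who face the same tree. Third, when paths merge, an agent can reuse what she has learned, and the rates may change.

# 5 Appendix A: Longer proofs

We choose money units so that $\bar\sigma=1$. Then $q=e^{-L^2/2}$ and $\beta=\mu L$. Constants $C$ do not depend on $q$. We write $R_i=X_i-a_i$, and $\mathcal F$ for the agent's current information.

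## 5.1 Three preliminary lemmas

**Lemma 1** *Consider any exploration rule, at any stopping time.*

*(a) $E[R_i\mid\mathcal F]=0$ and $E[R_i^6\mid\mathcal F]\le C\varepsilon_i^3$.*

*(b) The probability that the two leading estimates differ by at most $y$, and that both rows have $\varepsilon_i\le y^2$, is at most $Cy$.*

*(c) If the set of expanded boxes does not depend on the starting payoffs, then for $c\ge0$,*
$$E\big[(X_j-X_i)^+;\ a_i-a_j\ge c\big]\le C\,E\big[((R_j-R_i-c)^+)^2\big].$$

**Proof.** For centered i.i.d. variables $\xi_n$ and constants $c_n$, the Marcinkiewicz–Zygmund inequality gives $E(\sum c_n\xi_n)^6\le C(\sum c_n^2)^3E\xi_1^6$. The sum of squared weights at depth $k$ is at most one and has mean $m^k$, so its $L^3$ norm is at most $m^{k/3}$. Conditioning on the branch probabilities gives $EY_i^6<\infty$.

Given $\mathcal F$, $R_i$ is a sum over the frontier of $\omega_n$ times independent copies of $Y_i$. Frontier weights sum to one, so their squares sum to at most $\varepsilon_i$. This proves (a).

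On the event in (b), Chebyshev's inequality shows that the two true values are within $Cy$ of each other with conditional probability at least $1/2$. Every difference $X_i-X_j$ has a bounded density, which proves (b).

For (c), condition on everything but $u_i$. Then $a_i-a_j$ has a bounded density, and $X_j-X_i=R_j-R_i-(a_i-a_j)$. Integrate. ■

Call a box a *head* if it is a root or is reached by a branch other than the first. The *ray* of a head follows first branches forever. The rays partition the tree.

We use two lists for each row. The *ray list* opens whole rays, each time at the heaviest unopened head. The *box list* expands single boxes, each time at the heaviest frontier box. Ties follow the fixed ordering. For either list, let $\omega_1\ge\omega_2\ge\cdots$ be the successive weights, and let $M(\varepsilon)$ count those above $\varepsilon$.

Write the change in the estimate due to the $l$th item as $\omega_lZ_l$. The weight $\omega_l$ is determined by earlier items, and the content of the $l$th item is a fresh draw. So the $Z_l$ are i.i.d. and centered, with variance $1$ for rays and $\sigma(1)^2=m\sigma_u^2$ for boxes. Let $R(k)=\sum_{l>k}\omega_lZ_l$, so that $R(0)=Y$.

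**Lemma 2** *Let $\nu=\mu$ for the ray list and $\nu=H$ for the box list.*

*(a) For the ray list, $\omega_l\le2/l$. For both lists, $E[M(\varepsilon)^p]\le C_p\varepsilon^{-p}$ for every $p\ge1$.*

*(b) $\varepsilon M(\varepsilon)\to1/\nu$ in probability as $\varepsilon\to0$, and $l\omega_l\to1/\nu$ in every $L^p$, $p<\infty$.*

*(c) $E\sup_{j\ge k}\big|R(j)-\sum_{l>j}Z_l/(\nu l)\big|^2=o(1/k)$.*

**Proof.** (a) A head that descends from another has at most half its weight. So among heads with weights in $(\varepsilon,2\varepsilon]$ none descends from another, and their weights sum to at most one. Summing over dyadic ranges gives $M(\varepsilon)\le2/\varepsilon$ for rays, and hence $\omega_l\le2/l$.

For boxes, $M(\varepsilon)\le\sum_{l\le2/\varepsilon}T_l$, where $T_l$ counts the boxes on the $l$th ray whose weight relative to its head exceeds $l\varepsilon/2$. Markov's inequality gives $P(T_l>k)\le2(Ep_1)^k/(l\varepsilon)$. Thus $\|T_l\|_p\le C_p(1+\log(2/(l\varepsilon)))$, and these bounds sum to $O(1/\varepsilon)$.

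(b) Follow a random path with the given branch probabilities. Let $S_k$ be minus the log weight of the $k$th listed box on it, with $S_0=0$. Then $S_k$ is a random walk with nonnegative steps, non-lattice by A3. Its mean step is $H$ for boxes. For heads it is $H/(1-Ep_1)$, by Wald's identity. The key renewal theorem gives, with $t=\log(1/\varepsilon)$,
$$\varepsilon\,EM(\varepsilon)=E\sum_ke^{-(t-S_k)}1\{S_k<t\}\to1/\nu .$$

Now fix $\delta\in(0,1)$ and condition on all items of weight above $\delta$. They leave independent subtrees whose root weights are at most $\delta$ and sum to one. By dominated convergence, the conditional mean of $\varepsilon M(\varepsilon)$ tends to $1/\nu$. By (a), its conditional variance is at most $C\delta$. This proves convergence in probability, and $l\omega_l\to1/\nu$ follows by monotonicity. Convergence in $L^p$ follows from $P(l\omega_l>y)=P(M(y/l)\ge l)\le C_py^{-p}$, which holds for all $p$.

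(c) The difference is the tail of a martingale with increments $(\omega_l-1/(\nu l))Z_l$. These have second moments $o(l^{-2})$. Apply Doob's inequality. ■

**Lemma 3** *$\Gamma$ is strictly decreasing in $d$ and strictly increasing in $\varepsilon$. Fix $\theta\in[1/2,1)$ and $0<\theta'<\sqrt\theta$. The following hold for small $q$ and $\varepsilon\le1$.*

*(a) If $\Gamma(d,\varepsilon)>0$, then $d<L\varepsilon$ and $\varepsilon>q$. If $\Gamma(d,\varepsilon)>q^\theta$, then $d<\sqrt\theta L\varepsilon$.*

*(b) If $\Gamma(d,\varepsilon)\le q^\theta$, then $d>\theta'L\varepsilon$ or $\varepsilon<L^{-3}$.*

*(c) A maximizing depth satisfies $h\le CL^2$. If $\Gamma(d,\varepsilon)>q^\theta$, it also satisfies $h\ge c_\theta L^2$, where $c_\theta>0$.*

**Proof.** Monotonicity is inherited from $w$. Part (a) follows from $w(d,\varepsilon\sigma(h))\le w(d,\varepsilon)\le\varepsilon e^{-d^2/2\varepsilon^2}$.

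For (b), fix $h$ with $\theta'/\sigma(h)<\sqrt\theta$. If $d\le\theta'L\varepsilon$ and $\varepsilon\ge L^{-3}$, then
$$w(d,\varepsilon\sigma(h))\ge L^{-3}w(\theta'L,\sigma(h))=q^{\theta'^2/\sigma(h)^2+o(1)}>q^\theta+qh .$$

For (c), $w$ is 1-Lipschitz in $s$. Comparing $h$ with $h-1$ gives $q\le\sigma(h)-\sigma(h-1)\le\rho^{h-1}$ when $h\ge2$. Also, $w(d,s)/s$ is nondecreasing in $s$. When the gain exceeds $q^\theta$, comparing $h$ with $h+1$ therefore gives
$$q\ge q^\theta\big(\sigma(h+1)/\sigma(h)-1\big)\ge q^\theta\rho^h/C .\qquad■$$

Every cycle starts at a new box of weight above $q$, so $N$ is almost surely finite.

## 5.2 Large mistakes and thinking costs

**Lemma 4** *Under directed cognition, $E[(\max_iX_i-X_I)^{3/2}]\le CL^{-5/2}$, and expected thinking costs are at most $CL^2q^{1/4}$.*

**Proof.** At the stopping time put $\delta_j=\max(d_j,1/L)$, and note that $\delta_I\le\delta_j$. Lemma 3(b) with $\theta=\theta'=1/2$ gives $\varepsilon_j\le2\delta_j/L$ for every $j$. For $j\ne I$ we have $X_j-X_I=R_j-R_I-d_j$. Lemma 1(a) then gives
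$$E\big[((X_j-X_I)^+)^{3/2}\mid\mathcal F\big]\le CL^{-3}\delta_j^{-3/2}\le CL^{-3}\delta_I^{-3/2}.$$
Here we use $((x-d_j)^+)^{3/2}\le x^6d_j^{-9/2}$ if $d_j\ge1/L$, and Jensen's inequality otherwise. By Lemma 1(b), $P(\delta_I\le y)\le Cy$ for $y\ge1/L$. Hence $E\delta_I^{-3/2}\le CL^{1/2}$, which proves the first claim.

Each cycle costs at most $CqL^2$. The expected number of cycles starting at weights above $\sqrt q$ is at most $Cq^{-1/2}$.

Consider the first cycle, if any, that starts at a weight of at most $\sqrt q$, say in row $i$. Then $d_i\le L\sqrt q$. The two leading rows have a gap of at most $d_i$ and no greater gain, so their frontier weights are also at most $\sqrt q$. By Lemma 1(b), such a cycle occurs with probability at most $Cq^{1/4}$. Given the state at that time, the expected number of unexpanded boxes of weight above $q$ is at most $C/q$, by Lemma 2(a) applied to each frontier subtree. So $EN\le Cq^{-3/4}$. ■

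## 5.3 The diffusion limit

Near the stopping threshold the agent may choose shallow extensions. We therefore first stop slightly early. For $\theta\in[1/2,1)$, let $N_\theta$ be the number of cycles executed when $G\le q^\theta$ first holds. For small $q$, $N_\theta\le N$.

We use the following version of the conditional law given $X=x$. Draw the trees without their starting payoffs, set $u_i=x_i-Y_i$, and weight the outcome by
$$\prod_i\frac{g(x_i-Y_i)}{f(x_i)}. \tag{3}$$

**Lemma 5** *Let $x^q\to x$, where $x_1=x_2>x_j$ for $j\ge3$ and all $f(x_i)>0$. Suppose that $\beta(x_1^q-x_2^q)\to z$. Let $T$ be the exit time of $zt/2+W_t$ from $(-\sqrt\theta,\sqrt\theta)$, and $S=\pm1$ the side of exit. Given $X=x^q$, the state at cycle $N_\theta$ satisfies*
$$\big(N_\theta/L^2,\ \beta(a_1-a_2)\big)\Rightarrow\big(T,\ 2S\sqrt\theta/T\big),$$
*and $a_i\to x_i$ in probability for every $i$.*

**Proof.** We omit the weight (3) until Step 5. We use the ray lists, fix a large $A$, and consider cycles up to $\min(N_\theta,AL^2)$. Let $k_i$ be the number of cycles spent so far on row $i$.

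*Step 1: the agent follows the ray lists.* With probability tending to one, each of the first $AL^2+1$ rays in each row has three properties:

- its head has weight above $L^{-3}$;
- its weight after $c_\theta L^2$ steps is below $L^{-4}$;
- the sum of its news beyond any depth $h\ge c_\theta L^2$ is at most $L^{-6}$ in absolute value.

The first follows from Lemma 2(b). By Markov's and Doob's inequalities, the others fail for a given ray with probability at most $CL^{12}\rho^{c_\theta L^2}$.

On this event, Lemma 3(c) and induction show that the heaviest frontier box in each row is the next head on its list. Indeed, that head has been seen, and every unfinished ray ends at a lighter box. Hence
$$\varepsilon_i=\omega_{i,k_i+1},\qquad a_i=x_i^q-R_i(k_i)+O(L^{-3}). \tag{4}$$

*Step 2: the initial phase is short.* Fix a small $\eta>0$. There is a random finite $k^*$, not depending on $q$, such that $|R_i(k)|\le\eta$ for all $i$ and all $k\ge k^*$. By (4), all gaps are bounded by a random constant.

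So while some $k_j<k^*$, the best gain $G$ exceeds a positive random constant for small $q$. The agent does not stop during this phase, and each head she opens has weight at least $G$. Since $\omega_{i,l}\le2/l$, the length of the phase is bounded in probability.

*Step 3: attention is then split evenly.* From now on rows 1 and 2 are the leaders. The other rows have gaps bounded away from zero, so by Lemmas 3(a) and 2(a) they receive $O(L)$ cycles.

Rows 1 and 2 have the same gap, so when one of them is selected it has the weakly heavier head. Once row 1 has been selected after the initial phase, $\omega_{1,k_1}\ge\omega_{2,k_2+1}$ holds thereafter, and symmetrically for row 2. By monotonicity, the convergence $l\omega_{i,l}\to1/\mu$ in probability is uniform for $l/L^2$ in compact subsets of $(0,\infty)$. Therefore, after $tL^2$ cycles,
$$k_1,\ k_2=tL^2/2+o_P(L^2),$$
uniformly over the cycles under consideration.

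*Step 4: early stopping is unlikely.* Let $R_i^*(\varepsilon)=\sup\{|R_i(k)|:\omega_{i,k+1}\le\varepsilon\}$. Doob's inequality gives
$$E[R_i^*(\varepsilon)^2]\le C\sum_l\min(\varepsilon,2/l)^2\le C\varepsilon .$$
At cycle $N_\theta$, Lemma 3(b) and (4) imply, for $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$,
$$L\varepsilon/2\le C/L+R_1^*(\varepsilon)+R_2^*(\varepsilon).$$
For large $K$, Chebyshev's inequality over dyadic ranges of $\varepsilon$ shows that this holds for some $\varepsilon\ge K/L^2$ with probability at most $C/K$. By Lemma 2(b), $N_\theta/L^2$ is bounded away from zero in probability.

*Step 5: the limit.* Apply Lemma 2(c) and the invariance principle for independent summands. The processes $\beta R_i(\lfloor tL^2/2\rfloor)$ converge in law, locally uniformly on $(0,\infty)$, to independent continuous Gaussian processes with covariance $2/\max(t,t')$. The difference of two of these has the law of $2W_t/t$. By (4) and Step 3, after $tL^2$ cycles,
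$$\beta(a_1-a_2)\Rightarrow z+2W_t/t,\qquad \beta L\varepsilon_i\to2/t\quad(i=1,2).$$

By Lemma 3(b), the agent has not reached $N_\theta$ as long as $|zt/2+W_t|$ stays strictly below $\sqrt\theta$. By Lemma 3(a), rows 1 and 2 are not selected before $N_\theta$ while it is strictly above, and the other rows absorb only $O(L)$ cycles. Brownian motion crosses a level immediately after reaching it. Together with Step 4, and letting $A\to\infty$, this gives the stated limit. Since every $k_i\to\infty$ in probability, $a_i\to x_i$.

Finally, each $Y_i$ is a mean-square limit of functions of finitely many rays, and those rays are independent of the later $Z_{i,l}$. So the convergence holds jointly with $(Y_1,\dots,Y_B)$, with $W$ independent of that vector. The weights (3) are bounded and converge to a continuous function of the vector with mean one. They do not change the limit. ■

**Lemma 6** *Fix $K\ge2$ and $\gamma\in(0,1)$. Let $\mathcal C$ be the event that, at cycle $N_\theta$, the leading gap $d$ lies in $[1/(KL),K/L]$ and all other rows trail the leader by at least $1/K$. Then $P(\mathcal C)\le CK/L$ for small $q$. Uniformly on $\mathcal C$,*
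$$P\big(I\text{ is not the current leader, or }N-N_\theta>\gamma L^2\ \big|\ \mathcal F\big)\le C(1-\theta)/\gamma+o(1).$$
*The constants $C$ do not depend on $\theta$, $K$ or $\gamma$.*

**Proof.** Label the leader 1 and the runner-up 2. Lemma 3(b) with $\theta'=\theta$ gives $\varepsilon_1,\varepsilon_2\le d/(\theta L)$, and $\varepsilon_j\le2d_j/L+L^{-3}$ for the other rows. Lemma 1(b) now bounds $P(\mathcal C)$.

All expectations below are conditional on $\mathcal F$. By Doob's inequality and Lemma 1(a), with probability $1-o(1)$ no $a_j$ with $j\ge3$ ever moves by more than $d_j/4$, and neither $a_1$ nor $a_2$ moves by more than $1/(4K)$. On this event rows 1 and 2 remain the leaders. Cycles in the other rows then start at weights above $1/(2KL)$, and the expected number of such boxes is $O(L)$.

Run the martingale $D=a_1-a_2$ until it leaves $(d/2,d/\theta)$ or the agent stops. Call its value at that time $D'$. Let $J$ be its largest absolute change in one cycle. Summing over the unexpanded boxes of the two rows,
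$$EJ^4\le C\,E\sum_n\omega_n^4\le C(\varepsilon_1^3+\varepsilon_2^3)=o(d^4).$$
We have $ED'=d$, $\ (D'-d)^+\le2(1-\theta)d+J$, and $|D'-d|\le d+J$. It follows that
$$E|D'-d|\le(4(1-\theta)+o(1))\,d,\qquad E(D'-d)^2\le(4(1-\theta)+o(1))\,d^2 .$$

The first bound gives $P(D'\le d/2)\le8(1-\theta)+o(1)$. While rows 1 and 2 lead and $D>d/2$, each cycle in those rows starts at a weight above $d/(2L)$. It therefore adds at least $\sigma(1)^2d^2/(4L^2)$ to the predictable variation of $D$. By the second bound, the expected number of these cycles up to the exit is at most $(C(1-\theta)+o(1))L^2$.

If $D'\ge d/\theta$, Lemma 3(a) excludes further cycles in rows 1 and 2 for as long as they lead. Markov's inequality completes the proof. ■

## 5.4 Proofs of Propositions 1 to 4

**Proposition 2.** By symmetry, consider the region where row 1 is best and row 2 is second best. Write $x_1=x_2+z/\beta$, with $0\le z\le K_0$. In the coordinates $(z,x_2,\dots,x_B)$, $\beta$ times the law of $X$ has density
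$$f(x_2+z/\beta)\prod_{j\ge2}f(x_j).$$
This converges in $L^1$ to $f(x_2)\prod_{j\ge2}f(x_j)$. Summing over ordered pairs, the limiting measure of $z$ is $\lambda\,dz$. In particular, $P(\beta\Delta\le K_0)\sim\lambda K_0/\beta$.

Lemma 5 applies at almost every point under the limiting measure. By Girsanov's theorem and symmetry, $S$ and $T$ are independent, and $P(S=1)=1/(1+e^{-z\sqrt\theta})$. Dominated convergence gives the analogue of the Proposition for the rule that stops at $N_\theta$, with boundaries $\pm\sqrt\theta$.

The laws of $T$ are tight in $(0,\infty)$, uniformly in $\theta\in[1/2,1)$ and $z\le K_0$. So Lemma 5 also shows that $\limsup_q\beta P(\mathcal C^c,\ \beta\Delta\le K_0)\to0$ as $K\to\infty$, uniformly in $\theta$.

By Lemma 6, the event that $\mathcal C$ holds and the two rules differ, in their choice or by more than $\gamma L^2$ cycles, has probability at most $(CK(1-\theta)/\gamma+o(1))/L$. Let $q\to0$, then $\theta\to1$, then $\gamma\to0$ and $K\to\infty$. The exit time has a continuous distribution, so the result follows. ■

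**Proposition 1.** In the coordinates above, the multinomial logit probabilities converge almost everywhere to $1/(1+e^{-z})$, $1/(1+e^z)$ and zeros. By Proposition 2 with $t=\infty$, the event $\beta\Delta\le K_0$ contributes $o(1/\beta)$.

On the complement, Lemma 4 bounds the probability of a mistake by $CK_0^{-3/2}/\beta$. There, the logit puts expected mass at most $Ce^{-K_0}/\beta$ on suboptimal rows, because $\Delta$ has a bounded density. Let $K_0\to\infty$. The frequency of mistakes follows from $\int_0^\infty dz/(1+e^z)=\log2$. ■

**Proposition 3.** Steps 1 and 2 of Lemma 5 do not use the tie, and they hold unconditionally with $X$ in place of $x^q$. With Doob's inequality after $N_\theta$, they show the following for any $\eta>0$. With probability tending to one, $|d_i-\Delta_i|\le\eta$ at all times after an initial phase whose length is bounded in probability.

Work on the event that all $\Delta_i>\eta$. By Lemma 3(a), later cycles in row $i$ start at weights above $\varepsilon^-=(\Delta_i-\eta)/L$. In particular $N_\theta=O_P(L)$. By Lemma 3(b), at cycle $N_\theta$ the frontier of row $i$ has no weight above $\varepsilon^+=(\Delta_i+\eta)/(\theta L)$.

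So the number of cycles in row $i$ up to $N_\theta$ lies between the ray-list counts $M(\varepsilon^+)$ and $M(\varepsilon^-)$. The number after $N_\theta$ is at most the box-list count $M(\varepsilon^-)-M(\varepsilon^+)$. Apply Lemma 2(b), which is locally uniform in $L\varepsilon$ by monotonicity. Then let $\eta\to0$ and $\theta\to1$. ■

**Proposition 4.** By Lemma 4, thinking costs are $o(\beta^{-2})$, and regrets above $K_0/\beta$ contribute at most $CK_0^{-1/2}\beta^{-2}$. A positive regret of at most $K_0/\beta$ requires $\beta\Delta\le K_0$. By Proposition 2, such regrets contribute
$$\frac{\lambda}{\beta^2}\int_0^{K_0}\frac{z\,dz}{1+e^z}+o(\beta^{-2}).$$
The integral tends to $\pi^2/12$ as $K_0\to\infty$. ■

## 5.5 Proof of Proposition 5

We now use the box lists. Put $s=\sigma(1)/H$ and $\ell=(4qs^2)^{1/3}$. We must show that $\mathcal L^*\sim\kappa\lambda\ell^2$.

Fix $v\ge1$ and let $k_0=\lceil2s^2/(v\ell^2)\rceil$. Let $\mathcal L_v$ be the optimal loss when the first $k_0$ boxes of every list are expanded for free, and let $\mathcal G$ be the resulting information.

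*Step 1: the free information is worth little.* We claim that
$$\mathcal L_v\le\mathcal L^*\le\mathcal L_v+Cv^{-1/6}\ell^2+o(\ell^2), \tag{5}$$
with $C$ independent of $v$. The first inequality holds because free information can be ignored.

For the second, expand $k=1,2,4,\dots$ boxes in every row, capping the last stage at $k_0$. Stop at a stage $k<k_0$ if the leading gap exceeds $c_k=k^{-1/2}(k\ell^2)^{-1/3}$. On reaching $k_0$, continue with a nearly optimal policy.

By Lemmas 1(a) and 2(b), $ER(k)^6\le Ck^{-3}$. By Lemma 1(c), stopping at stage $k$ causes expected regret at most $Ck^{-3}c_k^{-4}=C\ell^2(k\ell^2)^{1/3}$. The agent goes beyond stage $k$ with probability at most $Cc_k$, so the next stage has expected cost at most $Cqkc_k\le C\ell^2(k\ell^2)^{1/6}$. The first stage costs $Bq=o(\ell^2)$. Summing over dyadic $k<k_0$ proves (5).

*Step 2: two rows.* Suppose only rows 1 and 2 can be chosen, and their gap $D=a_1-a_2$ starts at $\ell y$. The optimal conditional loss is
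$$\Lambda(y)=E[(X_1-X_2)^+\mid\mathcal G]-\sup E[D_n^+-qn\mid\mathcal G], \tag{6}$$
where the supremum is over policies and $n$ is the number of paid expansions. It depends only on $y$ and the frontier weights. We claim that $\Lambda(y)/\ell\to\mathcal R(y,v)$ in $L^1$.

Let $c(\tau)=1/(v-\tau)-1/v$. Then (2) can be written as
$$\mathcal R(y,v)=E(y+W_v)^+-U,\qquad U=\sup_{\tau<v}E[(y+W_\tau)^+-c(\tau)].$$

Suppose the agent alternates between the two lists. By Lemma 2(c), $D/\ell$ is uniformly close in mean square to a process with independent increments, which she can observe and which is independent of $\mathcal G$. After she spends $qn=\ell c(\tau)$, that process converges in law to $y+W_\tau$, and its terminal value converges to $y+W_v$. So the first term of (6), divided by $\ell$, converges to $E(y+W_v)^+$.

The value $U$ can be approached by rules with finitely many stopping dates below $v$: truncate at $v-\eta$ and round up to a fine grid. For finitely many dates, the values converge by backward induction, since the value functions are Lipschitz. So the supremum in (6), divided by $\ell$, is at least $U-o(1)$, with an error that vanishes in $L^1$.

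For the converse take any policy. Let $A_n$ be $\sigma(1)^2/\ell^2$ times the sum of the squared weights of its first $n$ paid expansions. If $n_i$ of these are in row $i$, their weights are dominated by the next $n_i$ weights on that row's list. By concavity,
$$A_n\le\frac{s^2}{\ell^2}\sum_{i=1}^2\Big(\frac1{k_0}-\frac1{k_0+n_i}\Big)+e_q\le c^{-1}(qn/\ell)+e_q, \tag{7}$$
where
$$e_q=\frac{\sigma(1)^2}{\ell^2}\sum_{i=1}^2\sum_{l>k_0}\big|\omega_{i,l}^2-(Hl)^{-2}\big| .$$
By Lemma 2(b), $Ee_q\to0$.

Skorokhod's theorem (Billingsley 1995, Theorem 37.6) represents a centered variable $Z$ of finite variance as a Brownian motion at a stopping time $T$, with $ET=EZ^2$ and $ET^2\le4EZ^4$. Apply it to each increment of $D/\ell$ in turn, drawing the rest of the revealed information from its conditional law. This gives $D_n/\ell=y+W_{T_n}$. Here $T_n$ is a stopping time of a filtration in which $W$ is a Brownian motion, and such extra randomization does not raise $U$. Moreover, $T_j-A_j$ is a martingale, and
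$$E\big[\sup_j|T_j-A_j|^2\mid\mathcal G\big]\le C\ell^{-4}\,E\Big[\sum_{i}\sum_{l>k_0}\omega_{i,l}^4\ \Big|\ \mathcal G\Big].$$
The right side does not depend on the policy and has mean $O(\ell^2)$.

Let $\tau=\min(T_n,v-\eta)$ and $e=e_q+\sup_j|T_j-A_j|$. On $[0,v-\eta]$ the function $c$ has Lipschitz constant $\eta^{-2}$. So (7) gives $c(\tau)\le qn/\ell+\eta^{-2}e$ and $T_n-\tau\le\eta+e$. Therefore
$$\ell^{-1}E[D_n^+-qn\mid\mathcal G]\le U+\eta^{-2}E[e\mid\mathcal G]+\big(\eta+E[e\mid\mathcal G]\big)^{1/2}.$$
Letting $q\to0$ and then $\eta\to0$ proves the claim. Since $\Lambda/\ell$ is 1-Lipschitz in $y$, we also have $E\sup_{|y|\le K}|\Lambda(y)/\ell-\mathcal R(y,v)|\to0$ for every $K$.

*Step 3: $B$ rows.* We split according to the estimates after the free expansions. The frontier weights and the residuals do not depend on the starting payoffs. So each probability bound below, which comes from the density $g$, also holds conditionally on them. Constants may now depend on $v$.

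- The leading gap exceeds $K\ell$. By Lemma 1(c), stopping at once contributes at most $C\ell^2/K^4$.
- The leading gap is at most $K\ell$, and a third row is within $\sqrt\ell$ of the leader. This has probability at most $CK\ell^{3/2}$. Stopping at once loses at most $2\sum_i|R_i|$, with two rows or with $B$, so the contribution is $o(\ell^2)$.
- The leading gap is at most $K\ell$, and the other rows are further behind. Label the leaders 1 and 2. By Jensen's inequality, the optimal conditional loss differs from (6) by at most
$$\sum_{j\ge3}E[(X_j-X_1)^+\mid\mathcal G]\le\ell^{-1/2}\sum_{j\ge3}E[(R_j-R_1)^2\mid\mathcal G].$$
The event has probability at most $CK\ell$, so this error contributes $o(\ell^2)$.

The leading gap has a bounded density given the frontier weights. By Step 2, we may therefore replace $\Lambda(y)$ by $\ell\mathcal R(y,v)$ for $y\le K$, with error $o(\ell^2)$.

Each estimate has density $Eg(\cdot-Y_i+R_i(k_0))$, which converges to $f$ in $L^1$ and $L^2$. So the density of the leading gap at $\ell y$ tends to $\lambda$. Since $0\le\mathcal R(y,v)\le w(y,\sqrt v)$, we can let $K\to\infty$ and obtain
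$$\mathcal L_v/\ell^2\to\lambda\kappa_v,\qquad\kappa_v=\int_0^\infty\mathcal R(y,v)\,dy<\infty .$$
Also $\kappa_v>0$, because a rule with small expected cost stops, with high probability, after learning almost nothing.

By (5), for every $v\ge1$, all limit points of $\mathcal L^*/\ell^2$ lie between $\lambda\kappa_v$ and $\lambda\kappa_v+Cv^{-1/6}$. Hence $\kappa_v$ converges to some $\kappa\in(0,\infty)$, and $\mathcal L^*/\ell^2\to\lambda\kappa$. ■
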